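# Limits of Parallel ℓ∞–ℓ1 Flow Optimization: Approximate Directed Multi-Commodity Flow Is Not in NC Unless PSPACE = EXP

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove conditional depth lower bounds for approximate flow problems, valid even for algorithms with polynomial work. Unless PSPACE = EXP, no deterministic algorithm of polynomial work and polylogarithmic depth approximates fractional multi-commodity flow in unit-capacity directed acyclic graphs within a factor $2^{(\log N)^{1-\gamma}}$. Here $N$ is the input size and $\gamma>0$ is any constant. The same holds for two undirected problems that mix $\ell_\infty$ and $\ell_1$ terms: minimum-cost multi-commodity flow on unit-capacity expanders with commodity-dependent lengths, and single-commodity flow with many $\ell_1$ budgets.

The main contribution is an unconditional simulation of arbitrary circuits by flows, which tolerates a large violation of the capacities. We (i) let each commodity carry a short hash of the circuit's memory, (ii) use shared budgets to ensure that few commodities ever open their hash incorrectly, and (iii) realize these budgets as ordinary edges.

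Under a stronger hypothesis on the sequential nature of reversible circuits, every polynomial-work $N^{o(1)}$-approximation for these problems needs polynomial depth. For directed flows along paths of length $h$, polynomial work and depth $h^{1-\gamma}\operatorname{polylog}N$ would give a polynomial parallel speed-up of every Boolean circuit with quasi-polynomial work. In this sense the near-linear round bound of Awerbuch, Khandekar and Rao has the right exponent.

## 1 Introduction: The Limits of Parallel Flow Algorithms

Allowing a small error has been the most successful way to parallelize flow computations. On undirected graphs, $(1+\varepsilon)$-approximate transshipment [2, 21] and maximum flow [1] have nearly-linear work and polylogarithmic depth. Haeupler, Jiang, Long, Saranurak and Wang [15] obtained subpolynomial depth for undirected minimum-cost flow with many commodities, provided that they share one length function. Kyng and Sulser [20] extended Sherman's area-convexity [26] to handle an $\ell_\infty$ term and an $\ell_1$ term together. This gives depth $\tilde O(1/(\varepsilon\phi))$ for minimum-cost flow on unit-capacity, unit-length $\phi$-expanders.

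All these problems have the form

$$\min_{f \text{ routes the demands}}\ \max_j \sum_e A_{je}|f(e)|,\qquad A\ge 0, \tag{1}$$

an $\ell_\infty$ norm of weighted $\ell_1$ norms. We call each row of $A$ a *budget*. A capacity is a budget on one edge, and a cost bound is a budget on all edges. With many commodities, each has its own copy of the graph, and a budget ties together the copies of an edge. We study three cases of (1). All commodities in the first two have unit demand.

- **(P1) Directed multi-commodity flow.** In a unit-capacity layered directed graph, minimize the congestion. Our results also hold for maximizing the total demand routed.
- **(P2) Minimum-cost multi-commodity flow on expanders.** The graph is undirected and complete, with unit capacities. Each commodity has its own positive integer edge lengths. An $\alpha$-approximation routes all demands with congestion at most $\alpha$ and at most $\alpha$ times the optimal cost.
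- **(P3) Flow with many budgets.** The edges of an undirected graph are partitioned into groups. Route a given amount from $s$ to $t$, minimizing the largest $\ell_1$ norm of the flow on a group.

### Understanding the landscape: How far does low depth extend?

The results above leave three questions.

- **(Q1)** Can (1) be approximated in polylogarithmic depth, at least if we allow polynomial work?
- **(Q2)** Can it be approximated in subpolynomial depth?
- **(Q3)** Must the depth grow linearly with the length of the flow paths, or with $1/\varepsilon$?

The known barriers do not settle these questions. Directed reachability, the obstacle pointed out in [15], is in NC and only obstructs work-efficient algorithms. Two-commodity flow encodes linear programming [11, 17], but the encoding needs high accuracy. General linear programs are P-hard to approximate [25]. Problem (1), however, is a *positive* linear program in its path variables, and explicitly given positive programs can be approximated in polylogarithmic depth [10, 22, 28].

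### Positive programs and flow optimization

The path formulation has exponentially many variables, and existing algorithms pay for this in one of two ways. The first is a dependence on the path length $h$. Awerbuch, Khandekar and Rao [3] use a number of rounds nearly linear in $h$, and the length-constrained flow algorithms of [14, 15] have depth polynomial in $h$.

The second is a dependence on the number $k$ of commodities. The algorithms of [8, 24] use roughly $k$ single-commodity computations. Single-commodity flow with polynomial capacities is in RNC [18], so any hardness has to come from the interaction of many commodities or budgets.

### 1.1 Our Contributions

We give conditional negative answers to Q1 and Q2. To our knowledge, no superpolylogarithmic depth lower bound was known, even conditionally, for polynomial-work constant-factor approximation of these problems.

Our answer to Q2 uses the following hypothesis. Reversible circuits are defined in Section 2.2.

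**Hypothesis S.** There is $\beta\in(0,1)$ such that, for every sufficiently large constant $K$, no algorithm evaluates $T$-gate reversible circuits on $K\lceil\log T\rceil$ wires with work $O(T^{\beta K})$ and depth $O(T^\beta)$.

Gate-by-gate evaluation has depth about $T$, while composing tables over all configurations takes work at least $T^K$. The hypothesis is a form, with exponential security, of the cryptographic assumption that iterating a block cipher is inherently sequential; compare [5].

**Theorem 1.1 (Depth of Approximate Flows).** *Suppose an algorithm approximates one of (P1), (P2), (P3) within a factor $\alpha(N)$, with polynomial work and depth $D(N)$.*

*(a) If $\alpha\le 2^{(\log N)^{1-\gamma}}$ for a constant $\gamma\in(0,1)$ and $D$ is polylogarithmic, then all Boolean circuits can be evaluated in polylogarithmic depth with quasi-polynomial work. If the algorithm is deterministic, then PSPACE = EXP.*

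*(b) If $\alpha,D\le 2^{o(\sqrt{\log N})}$, then $T$-gate Boolean circuits can be evaluated in depth $T^{o(1)}$ with quasi-polynomial work.*

*(c) Under Hypothesis S, there is $\gamma>0$, depending only on $\beta$ and the exponent of the work, such that $\alpha$ and $D$ are not both $O(N^\gamma)$.*

The next theorem addresses Q3.

**Theorem 1.2 (Path Length and Accuracy).** *Fix constants $\alpha\ge1$ and $\gamma\in(0,1)$. Suppose a polynomial-work algorithm does one of the following.*

*(a) It $\alpha$-approximates (P1) on graphs of length $h$, or undirected unit-capacity multi-commodity flow along paths of at most $h$ edges, in depth $h^{1-\gamma}2^{o(\sqrt{\log N})}$.*

*(b) For undirected multi-commodity flow with unit capacities and unit lengths, it routes all demands with congestion $\alpha$ and cost at most $1+\varepsilon$ times optimal, in depth $\varepsilon^{-(1-\gamma)}2^{o(\sqrt{\log N})}$, for any given $\varepsilon\ge 1/N$.*

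*Then $T$-gate Boolean circuits can be evaluated in depth $O(T^{1-\gamma/2})$ with quasi-polynomial work.*

Both theorems follow from one unconditional reduction.

**Theorem 1.3 (Simulating Circuits by Flows).** *Consider a reversible circuit with $T$ gates on $\lambda$ wires. Let $b,c,d\ge1$ be integers with $\lambda\le 2^d bc$, and set*

$$W=\frac{2^{bc}}{9Tdc},\qquad N_0=2^{bc^2d}.$$

*Assume $W\ge1$. With work $N_0^{O(1)}$ and depth $(\log N_0)^{O(1)}$, one can construct a layered graph $G$ of length $h\le 27Tdc\,2^b$, pairs $(s_i,t_i)_{i\le k}$ with $s_i$ in the first layer and $t_i$ in the last, and subgraphs $G_i$ containing $s_i,t_i$, such that:*

1. *Every directed $s_i$–$t_i$ path of $G$ lies in $G_i$.*
2. *If the circuit accepts, the $k$ pairs are joined by vertex-disjoint directed paths.*
3. *If the circuit rejects, there is a set $X$ of at most $k/W$ edges that meets every $s_i$–$t_i$ path in $G_i$, for every $i$, even when directions are ignored.*

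**Why hashing?** A direct encoding of gates by capacities loses accuracy at every gate, since capacities are only enforced approximately. Flow conservation, on the other hand, is exact. A path can therefore carry $O(\log N)$ bits, namely the name of its current vertex, over any distance without loss. We let it carry a hash of the entire memory.

To see how a hash is opened, let $\mathbb F$ be a finite field, and take one commodity for each $\rho\in\mathbb F$. Commodity $\rho$ holds $a_0+y_0\rho$ for a common pair $(a_0,y_0)$. It must announce a pair consistent with the value it holds.

For *every* pair $(a,y)$ we impose a budget: at most one unit of flow may announce a different pair that has the same hash as $(a,y)$. Truthful announcements satisfy all these budgets, because two distinct lines meet at most once. Every false announcement is charged to the single budget of $(a_0,y_0)$. With congestion $\alpha$, only an $\alpha/|\mathbb F|$ fraction of the flow can lie. The reduction can write down these budgets without knowing the true pair.

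Several ingredients are classical. Tree hashing with a separate key for each level is due to Wegman and Carter [27] and was used by Naor and Yung [23]. Blum et al. [4] used hash trees to check memories. Algebraic fingerprints of configurations appear in the interactive proofs of Fortnow and Lund [13] and in refereed games [12, 19], which suggested our budgets. To keep commodities on their own subgraphs, we use directions in convex position, following Hesse [16]. Related labelings occur in hardness proofs for integral routing [9]. What is new is the enforcement of hash openings by fractional packing constraints.

**Open problem: P-completeness.** For general circuits our reduction has quasi-polynomial size, so we do not prove P-completeness under logspace reductions. We leave open whether P ≠ NC suffices to exclude polylogarithmic depth. Our results also place no obstacle before the single-commodity, single-cost problem on general graphs posed in [20].

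### 1.2 Organization of the Remaining Paper

Section 2 fixes notation. Section 3 takes Theorem 1.3 as given and derives Theorems 1.1 and 1.2. Section 4 reviews tree hashing, and Section 5 uses it to prove Theorem 1.3.

## 2 Preliminaries

### 2.1 Graphs

A *layered graph of length $h$* is a directed graph whose vertices lie in layers $0,\dots,h$ and whose edges each go from a layer to the next.

A multi-commodity flow consists of flows $f_i$, where $f_i$ routes one unit from $s_i$ to $t_i$. With unit capacities, its congestion is $\max_e\sum_i|f_i(e)|$. For lengths $l_i(e)$, its cost is $\sum_{i,e}l_i(e)|f_i(e)|$. The optimal cost is taken over flows of congestion at most one. In the maximization version, $f_i$ routes at most one unit and the congestion is at most one.

After cancelling cycles, which increases no $|f_i(e)|$, each $f_i$ decomposes into simple paths that follow the direction of the flow.

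### 2.2 Circuits

Logarithms are in base two. A parallel algorithm is a family of bounded fan-in Boolean circuits, constructible in space logarithmic in its size. Its work is its size. All our reductions are deterministic. Applied to a randomized flow algorithm, they yield a randomized circuit evaluator, and Hypothesis S should then be read as covering randomized algorithms. We take $\alpha(N)$ and $D(N)$ to be nondecreasing.

A *reversible circuit* on $\lambda$ wires is a sequence of gates, each applying a permutation of $\{0,1\}^3$ to three wires. All wires start at zero. The circuit *accepts* if wire 1 ends with value one, and evaluating it means deciding acceptance.

A Boolean circuit with $T\ge3$ gates, with its input bits counted as constant gates, becomes a reversible circuit with $T$ gates on $T$ wires. Each gate XORs its value into a fresh wire, and the output gate uses wire 1.

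## 3 Application: Lower Bounds for Flow Algorithms

We first turn the graph of Theorem 1.3 into an instance of each problem.

**Lemma 3.1.** *In the setting of Theorem 1.3, let $1\le\alpha\le W/4$. The circuit can be evaluated by one call, on an instance of size $N_0^{O(1)}$, to any of the following:*

- *an $\alpha$-approximation for (P1), (P2) or (P3);*
- *an $\alpha$-approximation for undirected multi-commodity flow along paths of at most $h$ edges;*
- *an algorithm with the guarantee of Theorem 1.2(b), for $\varepsilon=1/h$.*

*If the called algorithm has polynomial work, the remaining computation has work $N_0^{O(1)}$ and depth $(\log N_0)^{O(1)}$.*

**Proof.** Call an $s_i$–$t_i$ path of commodity $i$ *internal* if it lies in $G_i$. Suppose the circuit rejects. Every internal path meets $X$, so

$$\text{a flow of congestion at most }\alpha\text{ sends at most }\alpha|X|\le k/4\text{ units along internal paths.} \tag{2}$$

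For each problem, we give a condition that the returned flow must satisfy if the circuit accepts, and that no flow satisfies if it rejects. We then check the output against this condition. The algorithm's behavior on infeasible instances is therefore irrelevant.

*Problem (P1).* Use $G$. If the circuit accepts, the algorithm routes all $k$ units with congestion at most $\alpha$. All directed paths are internal, so (2) excludes this if the circuit rejects. In the maximization version, the algorithm routes at least $k/\alpha$ units in the accepting case, while at most $k/W$ are routable in the rejecting case.

*Bounded path length.* Forget the directions of $G$. An $s_i$–$t_i$ path with at most $h$ edges advances one layer at every step, so it is a directed path of $G$. The argument for (P1) applies.

*Unit lengths.* Again forget the directions. If the circuit accepts, the optimal cost is $hk$, and the algorithm returns congestion at most $\alpha$ and cost at most $hk+k$. A path that is not internal takes a backward step, so it has at least $h+2$ edges. If the circuit rejects, (2) gives cost at least $hk+3k/2$.

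*Problem (P2).* Take the complete graph on the vertices of $G$. For commodity $i$, give length one to the edges of $G_i$ and length $\lceil W\rceil h$ to all others. If the circuit accepts, the algorithm returns congestion at most $\alpha$ and cost at most $\alpha hk\le Whk/4$. If it rejects, (2) gives cost at least $3Whk/4$.

*Problem (P3).* Take disjoint undirected copies of $G_1,\dots,G_k$. Identify their sources into $s$ and their sinks into $t$, and ask for $k$ units of flow. For each edge of $G$, its copies form a group. If the circuit accepts, the optimum is at most one, and the algorithm returns value at most $\alpha$. If it rejects, each simple $s$–$t$ path stays in one copy and uses a group belonging to $X$. Some group then has load at least $W>\alpha$. ∎

It remains to choose the parameters. Throughout, $T$ is sufficiently large.

**Proof of Theorem 1.1.** For (a) and (b), convert the Boolean circuit to a reversible circuit with $\lambda=T$. Set $c=1$ and $d=\lceil\log T\rceil$.

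(a) Take $b=\lceil(\log T)^{2/\gamma}\rceil$. The instance size satisfies $\log N=O(bd)=O(b^{1+\gamma/2})$. Hence

$$\log\alpha=O\big(b^{(1+\gamma/2)(1-\gamma)}\big)=o(b),\qquad \log W=(1-o(1))\,b.$$

Lemma 3.1 applies and evaluates the circuit with work $2^{\operatorname{polylog}T}$ and depth $\operatorname{polylog}T$.

A deterministic uniform circuit family with these bounds can be simulated in polylogarithmic space [6]. Circuit evaluation is P-complete, so all of P is then in polylogarithmic space. Padding gives EXP ⊆ PSPACE.

(b) Take $b=3\lceil\log T\rceil$. Then $W\ge T$ and $\log N=O(\log^2T)$. Thus $\alpha,D\le T^{o(1)}$, and Lemma 3.1 gives the claim.

(c) Let the work be $O(N^A)$ with $A\ge1$. Consider a reversible circuit on $K\lceil\log T\rceil$ wires, with $K\ge2$. Take $c=1$, $b=3\lceil\log T\rceil$ and $d=\lceil\log K\rceil$. Then $W\ge T$ and $N\le T^{C\log K}$ for an absolute constant $C$.

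Constructing the instance, solving it and checking the output take work $T^{O(A\log K)}$. Fix $K$ so large that this is at most $T^{\beta K}$ and Hypothesis S applies. Put $\gamma=\beta/(2C\log K)$. If $\alpha,D=O(N^\gamma)$, then both are $O(T^{\beta/2})$. Lemma 3.1 now evaluates the circuit in depth $O(T^\beta)$, contradicting the hypothesis. ∎

**Proof of Theorem 1.2.** Take $\lambda=T$ and

$$d=\lceil\log T\rceil,\qquad c=\lceil 8/\gamma\rceil,\qquad b=\lceil 3(\log T)/c\rceil.$$

Then $W\ge T$, $\log N=O(\log^2T)$ and $h\le T^{1+3\gamma/8+o(1)}$. Lemma 3.1 evaluates the circuit with quasi-polynomial work and depth

$$h^{1-\gamma}T^{o(1)}\le T^{1-5\gamma/8+o(1)}=O(T^{1-\gamma/2}).$$ ∎

## 4 Tree Hashing Review

Fix a circuit and parameters as in Theorem 1.3. Let $\mathbb F$ be the field with $q=2^b$ elements, and put $Q=q^c$. A *symbol* is an element of $\mathbb F$, and a *word* is an element of $\mathbb F^c$. We store the wires in $2^d$ words, placed at the leaves of a complete binary tree of height $d$.

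**Definition 4.1.** A *key* $r$ consists of words $r_{i,m}$ for $1\le i\le d$ and $1\le m\le c$. Given a key and the memory contents, the *label* of a leaf is its word. A node of height $i$ whose children have labels $u$ and $v$ has label

$$u+\sum_{m=1}^c v_m\,r_{i,m}.$$

Write $R$ for the set of keys, so $|R|=Q^{dc}=N_0$.

We compute a label in $c$ *folds*. An accumulator $a$ starts at $u$. The $m$-th fold replaces the pair $(a,y)$, where $y=v_m$, by the word $a+y\,r_{i,m}$. Removing just one symbol per fold will keep the flow paths short.

**Lemma 4.2.**

1. *For distinct pairs $(a,y),(a',y')\in\mathbb F^c\times\mathbb F$, the equation $a+y\rho=a'+y'\rho$ has at most one solution $\rho\in\mathbb F^c$. It has none if $y=y'$.*
2. *For fixed memory contents, the pair consumed by the $m$-th fold at a node of height $i$ does not depend on $r_{i,m}$.*

**Proof.** If $y=y'$, the equation forces $a=a'$. Otherwise it gives $\rho=(a-a')/(y'-y)$. For the second item, the children's labels use only key words of heights below $i$, and the earlier folds use only $r_{i,1},\dots,r_{i,m-1}$. ∎

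We can follow the circuit while holding only a short list of symbols, called a *view*. To *close* a node, replace the labels of its children by its own label, using $c$ folds. To *open* a node, go through the same $c$ steps in reverse order.

Start with a view holding the root label, and use the following schedule.

1. For each gate in turn, open from the top down all proper ancestors of the at most three leaves containing its wires. Apply the gate, and close these nodes from the bottom up.
2. After the last gate, open the proper ancestors of the leaf containing wire 1.
3. Test whether wire 1 equals one.

We call a fold or a reversed fold a *hash step*. The schedule has

$$J\le T(6dc+1)+dc+1\le 9Tdc$$

steps, and in particular $Q/J\ge W$.

For $0\le j<J$, the view after step $j$ lies in $\mathbb F^{n_j}$, where $n_j\le(3d+1)c$. Its format depends on neither the key nor the memory contents. The *true view* for key $r$ is obtained by filling in this format from the actual memory at that time. The initial true view is zero.

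Of the two views adjacent to a hash step, call the longer one *wide* and the shorter one *narrow*. Let $\rho_j(r)$ be the key word used in hash step $j$, and let $r^{-j}$ be the key with that word omitted.

**Lemma 4.3.**

1. *A gate step is a bijection on views, and it maps the true view to the true view.*
2. *In hash step $j$, the map from wide to narrow views replaces a designated pair $(a,y)$ by $a+y\rho_j(r)$ and copies all other symbols. It maps the true wide view to the true narrow view.*
3. *The designated pair of the true wide view depends only on $j$ and $r^{-j}$.*

**Proof.** A gate permutes the values of three bits that are present in the view. No other node represented in the view lies above an affected leaf, so the other labels do not change. The second item is the definition of a fold. The third is Lemma 4.2(2). ∎

We write $(a_j(\hat r),y_j(\hat r))$ for the pair in item 3, where $\hat r=r^{-j}$. It appears only in the analysis.

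## 5 From Circuits to Flows

We first build one graph per key and represent the budgets by edge colors. We then replace the colors by shared edges.

### 5.1 A Budgeted Flow Instance for Theorem 1.3

For each key $r$, define a layered graph $H_r^\circ$. Its layer $j<J$ is a copy of $\mathbb F^{n_j}$, and its layer $J$ is a single vertex $t_r$. The source $s_r$ is the zero view in layer 0. The edges of step $j$ go from layer $j-1$ to layer $j$, as follows.

- For a gate step, join each view to its image.
- For a hash step, join each wide view with its narrow image under key $r$.
- For the final test, join to $t_r$ every view in which wire 1 equals one.

Obtain $H_r$ by subdividing every edge into $q$ *pieces*, indexed by $y\in\mathbb F$ in a fixed order. Thus $H_r$ has length $L=Jq$.

Consider an edge of hash step $j$ whose wide endpoint has designated pair $(a',y')$. For each $y\ne y'$, give its $y$-th piece the color

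$$(j,\,r^{-j},\,a,\,y),\qquad\text{where } a+y\rho_j(r)=a'+y'\rho_j(r). \tag{3}$$

The equation determines $a$. Every other piece gets a private color, used nowhere else. Although a color can occur in many graphs $H_r$, it always occurs between the same two layers.

The next lemma says that truthful paths satisfy all budgets.

**Lemma 5.1.** *If the circuit accepts, there are directed $s_r$–$t_r$ paths $P_r$ in $H_r$, one for each $r\in R$, such that no color occurs twice on their union.*

**Proof.** Let $P_r$ follow the true views. This is a path by Lemma 4.3, and it reaches $t_r$ because the circuit accepts.

Suppose the color $(j,\hat r,a,y)$ occurs on $P_r$. Then $r^{-j}=\hat r$ and $y\ne y_j(\hat r)$, and (3) gives

$$a+y\rho_j(r)=a_j(\hat r)+y_j(\hat r)\rho_j(r).$$

By Lemma 4.2(1), the color determines $\rho_j(r)$. Together with $\hat r$, this determines $r$. The color also determines the layer, so it occurs only once on that path. Private colors occur at most once by definition. ∎

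In the rejecting case, the few budgets indexed by the true pairs block every path.

**Lemma 5.2.** *If the circuit rejects, there is a set $Y$ of at most $|R|/W$ colors such that every $s_r$–$t_r$ path in $H_r$, ignoring directions, uses a color in $Y$.*

**Proof.** Let $Y$ consist of the colors

$$(j,\hat r,a_j(\hat r),y_j(\hat r))$$

over all hash steps $j$ and all partial keys $\hat r$. Each step has $|R|/Q$ partial keys, so $|Y|\le J|R|/Q\le|R|/W$.

A simple $s_r$–$t_r$ path in $H_r$ corresponds to a path in $H_r^\circ$, and it traverses all pieces of each edge of that path. The source is a true view, and $t_r$ is not. Hence some edge of the path has exactly one endpoint that is a true view.

This edge does not belong to a gate step, by Lemma 4.3(1). It does not belong to the final test, since the last true view has no edge to $t_r$. So it belongs to a hash step $j$. Put $\hat r=r^{-j}$.

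If its wide endpoint were true, its narrow endpoint would be true as well. Therefore the narrow endpoint is true and the wide endpoint is not. The wide endpoint and the true wide view have the same image, so they agree on all copied symbols. Their designated pairs $(a',y')$ and $(a_j(\hat r),y_j(\hat r))$ must then be distinct, with the same hash under $\rho_j(r)$.

Lemma 4.2(1) gives $y'\ne y_j(\hat r)$. By (3), the piece with index $y_j(\hat r)$ has color $(j,\hat r,a_j(\hat r),y_j(\hat r))\in Y$. ∎

### 5.2 Shared Edges for Theorem 1.3

Simply identifying all edges of one color would let a path enter the shared edge from one view and leave toward an unrelated view. We prevent this by taking many shifted copies.

Let $H$ be the disjoint union of the graphs $H_r$, and let $M$ be its number of edges. Number these edges by the elements of $\mathbb Z_M$.

A *type* is a pair $(r,i)\in R\times\mathbb Z_M$. Give the types distinct numbers $\nu(r,i)\in\{1,\dots,n\}$, where $n=|R|M$. Set

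$$p=Ln^2+1,\qquad g(r,i)=\big(\nu(r,i),\nu(r,i)^2\big)\in\mathbb Z_p^2,\qquad \Gamma=\mathbb Z_M\times\mathbb Z_p^2.$$

The graph $G$ contains the following, for every $(i,w)\in\Gamma$.

- For each vertex $v$ of $H$, a vertex $[v,i,w]$.
- For each color $\chi$, a *shared edge* $\langle\chi,i,w\rangle$ with two new endpoints.
- For each key $r$ and each edge $e=(u,v)$ of $H_r$ with color $\chi$, two connecting edges. One goes from $[u,i,w]$ to the tail of $\langle\chi,i+e,w\rangle$. The other goes from the head of this shared edge to $[v,i,w+g(r,i)]$.

Each color occurs between only one pair of layers, so $G$ is layered, of length $h=3L$.

There is a commodity $\kappa=(r,i,w)$ for each element of $R\times\Gamma$, so $k=|R||\Gamma|$. Its source is $[s_r,i,w]$ and its sink is $[t_r,i,w+Lg(r,i)]$.

Its subgraph $G_\kappa$ contains $[v,i,w+jg(r,i)]$ for each vertex $v$ in layer $j$ of $H_r$. For each edge $e$ of $H_r$ leaving layer $j$, with color $\chi$, it contains the corresponding three-edge path through $\langle\chi,i+e,w+jg(r,i)\rangle$. Different edges $e$ give different values of $i+e$, hence different shared edges. Thus $G_\kappa$ is a subdivision of $H_r$, and paths of $H_r$ lift to $G_\kappa$.

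**Lemma 5.3.** *Every directed path in $G$ from the source to the sink of $\kappa$ lies in $G_\kappa$.*

**Proof.** Let $\kappa=(r,i,w)$ and $\nu=\nu(r,i)$. The path visits vertices $[v_j,i_j,w_j]$ for $j=0,\dots,L$. Let $r_j$ be the key with $v_j\in H_{r_j}$, and put $\nu_j=\nu(r_j,i_j)$. By construction, $w_j-w_{j-1}=(\nu_j,\nu_j^2)$. Since the path ends at the sink,

$$\sum_{j=1}^L\nu_j\equiv L\nu,\qquad \sum_{j=1}^L\nu_j^2\equiv L\nu^2\pmod p.$$

All four quantities lie between $1$ and $Ln^2<p$, so these are equalities of integers. It follows that $\sum_j(\nu_j-\nu)^2=0$. Hence $(r_j,i_j)=(r,i)$ and $w_j=w+jg(r,i)$ for every $j$.

Suppose the path enters a shared edge by a connecting edge created for $e$, and leaves by one created for $e'$. Then $i+e=i+e'$ in $\mathbb Z_M$, so $e=e'$. The path is therefore a lift of a path of $H_r$. ∎

**Lemma 5.4.** *If the circuit accepts, the lifts of the paths $P_r$ to the subgraphs $G_{(r,i,w)}$ are pairwise vertex-disjoint.*

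**Proof.** A vertex $[v,i,w']$ belongs to only one subgraph. Indeed, $v$ determines the key $r$ and the layer $j$, and then $w=w'-jg(r,i)$.

Suppose a lifted path uses the shared edge $\langle\chi,i',w'\rangle$. By Lemma 5.1, the color $\chi$ determines the key $r$ and the edge $e$ of $P_r$. If $e$ leaves layer $j$, then $i=i'-e$ and $w=w'-jg(r,i)$. So only one lifted path uses this shared edge. A path that visits either endpoint of a shared edge uses that edge, which completes the proof. ∎

### 5.3 Proof of Theorem 1.3

Take the graph $G$, the commodities $\kappa$ and the subgraphs $G_\kappa$ just constructed. The length is $h=3Jq\le27Tdc\,2^b$. Items 1 and 2 are Lemmas 5.3 and 5.4.

For item 3, let $X$ consist of all shared edges whose color is in $Y$. Then

$$|X|\le|Y||\Gamma|\le k/W.$$

Since $G_{(r,i,w)}$ is a subdivision of $H_r$, Lemma 5.2 shows that $X$ meets each of its source–sink paths, even when directions are ignored.

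We now bound the size. We have $|R|=N_0$ and $J,q\le Q\le N_0$. Each layer of $H_r^\circ$ has at most $Q^{3d+1}\le N_0^4$ vertices, and each step has at most that many edges. Hence $M\le N_0^7$. The quantities $n$, $p$ and $k$, and the size of $G$, are all $N_0^{O(1)}$.

Finally, the construction has low depth. Pad the schedule with identity gate steps so that every gate of the circuit takes exactly $6dc+1$ steps. This respects the bound on $J$, and the format of a step can then be found from its index and at most one gate. A representation of $\mathbb F$ is found by testing all polynomials of degree $b$ in parallel.

Every vertex, edge and color has a name of $O(\log N_0)$ bits. Given the relevant gate, the endpoints and color of an edge of $H$ are computed from its name in time polylogarithmic in $N_0$. We process all names in parallel and number the edges by prefix sums. The edges of $G$, and their membership in each $G_\kappa$, then follow by arithmetic on $O(\log N_0)$-bit numbers. No true view other than the initial zero view is ever computed. The total work is $N_0^{O(1)}$ and the depth is $(\log N_0)^{O(1)}$. ∎

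## References

[1] A. Agarwal, S. Khanna, H. Li, P. Patil, C. Wang, N. White, P. Zhong. Parallel approximate maximum flows in near-linear work and polylogarithmic depth. SODA 2024.

[2] A. Andoni, C. Stein, P. Zhong. Parallel approximate undirected shortest paths via low hop emulators. STOC 2020.

[3] B. Awerbuch, R. Khandekar, S. Rao. Distributed algorithms for multicommodity flow problems via approximate steepest descent framework. SODA 2007.

[4] M. Blum, W. Evans, P. Gemmell, S. Kannan, M. Naor. Checking the correctness of memories. Algorithmica, 1994.

[5] D. Boneh, J. Bonneau, B. Bünz, B. Fisch. Verifiable delay functions. CRYPTO 2018.

[6] A. Borodin. On relating time and space to size and depth. SIAM J. Comput., 1977. See also [7].

[7] R. Greenlaw, H. J. Hoover, W. L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.

[8] L. Chen, A. Graur, A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. STOC 2025.

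[9] J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar. Hardness of routing with congestion in directed graphs. STOC 2007.

[10] J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

[11] M. Ding, R. Kyng, P. Zhang. Two-commodity flow is as hard as linear programming. ICALP 2022.

[12] U. Feige, J. Kilian. Making games short. STOC 1997.

[13] L. Fortnow, C. Lund. Interactive proof systems and alternating time-space complexity. Theoret. Comput. Sci., 1993.

[14] B. Haeupler, D. E. Hershkowitz, T. Saranurak. Maximum length-constrained flows and disjoint paths: distributed, deterministic, and fast. STOC 2023.

[15] B. Haeupler, Y. Jiang, Y. Long, T. Saranurak, S. Wang. Parallel $(1+\epsilon)$-approximate multi-commodity mincost flow in almost optimal depth and work. arXiv:2510.20456, 2025.

[16] W. Hesse. Directed graphs requiring large numbers of shortcuts. SODA 2003.

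[17] A. Itai. Two-commodity flow. J. ACM, 1978.

[18] R. Karp, E. Upfal, A. Wigderson. Constructing a perfect matching is in random NC. Combinatorica, 1986.

[19] G. Kol, R. Raz. Competing-provers protocols for circuit evaluation. Theory of Computing 10(5), 2014.

[20] R. Kyng, A. L. Sulser. Paper on parallel bicriteria minimum-cost flow on expanders via mixed $\ell_\infty$–$\ell_1$ optimization (the starting point of this work).

[21] J. Li. Faster parallel algorithm for approximate shortest path. STOC 2020.

[22] M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. STOC 1993.

[23] M. Naor, M. Yung. Universal one-way hash functions and their cryptographic applications. STOC 1989.

[24] T. Radzik. Fast deterministic approximation for the multicommodity flow problem. SODA 1995.

[25] M. Serna. Approximating linear programming is log-space complete for P. Inform. Process. Lett., 1991.

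[26] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC 2017.

[27] M. Wegman, J. L. Carter. New hash functions and their use in authentication and set equality. J. Comput. System Sci., 1981.

[28] N. Young. Sequential and parallel algorithms for mixed packing and covering. FOCS 2001.
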